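\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Minimizing Age-of-Information for Computation-Intensive Messages via Optimal Packet Generation with Server Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A source transmits updates to an edge server, which computes them without preemption and keeps only the newest waiting packet. Gong, Kuang, Chen and Ma obtained the average \emph{age-of-information} of this system for \emph{zero-wait} generation and exponential transmission and computing times, and asked for better generation policies. We find a policy that is optimal among all causal ones when the source is told at once of each arrival at the server and each computing completion. It generates a packet when the channel is idle and the time since the last generation reaches a threshold that depends on the server state. This is proved for transmission times with finite second moment and continuously distributed computing times with bounded mean residual life, provided that the server can empty during one transmission with probability bounded away from zero. For exponential computing time there are three thresholds, determined by three scalar equations, and the minimum average age equals the zero-wait age minus an explicit gain. We give a closed-form test for when the gain is zero. In the original exponential model it is positive for every pair of rates.
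\end{abstract}

\section{Introduction}
The age-of-information at a monitor is the time since the generation of the newest update that it holds \cite{kaul2012real}. When an update is an image or a video clip, it becomes useful only after it has been computed, and in mobile edge computing (MEC) \cite{mao2017survey} this is done by a server on the far side of a channel. The source then has a timing problem. Sending early keeps the channel and the server working in parallel, but the packet may grow stale in the queue. Sending late avoids the queue but leaves the server idle. This work solves the timing problem for a server with a one-packet replacement buffer.

For a single stage, both packet replacement and packet generation are well understood. Replacement was analyzed for exponential servers in \cite{costa2016on}, and for general service or general inter-arrival times in \cite{inoue2019general}. Yates \cite{yates2015lazy} and Sun \emph{et al.} \cite{sun2017update} showed that the zero-wait policy, which sends as soon as the channel is free, need not be optimal. For independent and identically distributed (i.i.d.) delays, the best policy waits until the age reaches a single threshold.

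Less is known for two stages. Gong \emph{et al.} \cite{gong2019reducing} combined zero-wait generation with replacement at the server. For exponential transmission and computing times with rates $\lambda$ and $\mu$, and $\rho=\lambda/\mu$, they obtained the average age
\begin{align}
\frac{1}{\mu}\left(2+\frac{2}{\rho}+\frac{1+3\rho}{(1+\rho)^2}-\frac{\rho^3}{(1+\rho)^4}-\frac{2(1+\rho)}{1+\rho+\rho^2}\right), \label{eq:source}
\end{align}
and left the design of better generation policies open. Other fixed policies were evaluated in \cite{kuang2020analysis} and in \cite{zou2021optimizing}, which allows a general first stage with Poisson generation. The offline problem was studied in \cite{gong2020joint}. Closest to our work, Zhu and Gong \cite{zhu2022online} posed the online average-age problem with server feedback and a first-come-first-served buffer. Using \cite{sun2017update}, they found the best \emph{long-wait} policy, which sends only into an empty system, and they proposed two heuristics that overlap the stages. They later optimized the \emph{peak} age \cite{zhu2024optimizing}, and noted that only heuristics were available for the average age in continuous time. In a related discrete-time model with two outstanding requests, a threshold structure was observed numerically but not proved \cite{moltafet2022status}.

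In this paper, we minimize the average age in the system of \cite{gong2019reducing} over all causal generation policies, with the feedback of \cite{zhu2022online}. Theorem~\ref{thm:general} shows that a threshold depending on the server state is optimal and determines the minimum age. Neither stage needs to be exponential; we use only the moment, continuity and emptying conditions (A1) and (A2) below. For exponential computing time, Theorem~\ref{thm:exp} reduces the solution to three scalar equations and gives the exact gain over zero-wait. Corollaries~\ref{cor:zw} and~\ref{cor:lw} then show that the optimum is strictly below \eqref{eq:source} for every $\rho$, and strictly below the best long-wait age. The proof charges each packet the delay until it or its replacement is delivered, which is the equivalent-queue idea of Zou \emph{et al.} \cite{zou2021optimizing}. We observe that this delay is unaffected by later decisions, and that postponing a packet never advances its turn at the server. These two facts turn the control problem into a stopping problem with a threshold solution.

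\section{System Model}
Packet $i=1,2,\dots$ is generated at time $\tau_i$ and reaches the edge server at time $\tau_i+X_i$. A transmission cannot be interrupted, and packets are generated only when the channel is idle, so $\tau_{i+1}\ge\tau_i+X_i$. The server computes one packet at a time, without preemption, and never idles while it holds a packet. A packet that finds the server busy takes the single buffer place and discards its occupant, if any. A result reaches the destination when its computation ends. At time $\tau_0\coloneqq0$ the system is empty and the age is zero.

The transmission times and the successive computing times are two independent i.i.d.\ sequences of positive random variables, distributed as $X$ and $S$. Let $\bar F(e)\coloneqq\Pr(S>e)$ and $\mathcal E\coloneqq\{e\ge0:\bar F(e)>0\}$. For $e\in\mathcal E$, let $R_e$ have the law of $S-e$ given $S>e$. The generic variables $X$, $S$ and $R_e$ are independent. We assume the following throughout.

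\begin{itemize}
\item[(A1)] $E[X^2]<\infty$, $\bar F$ is continuous, and $M\coloneqq\sup_{e\in\mathcal E}E[R_e]$ is finite.
\item[(A2)] There is $x_0$ such that $\Pr(X\ge x_0)>0$ and $\epsilon_0\coloneqq\inf_{e\in\mathcal E}\Pr(R_e+S\le x_0)>0$.
\end{itemize}

\emph{Remark 1:} If $S$ is exponential, both conditions hold for every $X$ with $E[X^2]<\infty$. If $X$ has unbounded support, (A2) follows from (A1) by Markov's inequality with $x_0=4M$. Uniform, gamma and phase-type computing times satisfy (A1). Also, (A1) gives $E[R_e^2]=2\int_0^\infty E[(R_e-t)^+]\,\dd t\le2M^2$.

The source learns at once of every arrival at the server and every computing completion. A \emph{causal policy} is a sequence of stopping times $\tau_i$ of this history, which may include an independent random seed. We write $\mathcal F_i$ for the history up to $\tau_i$. The zero-wait policy has $\tau_1=0$ and $\tau_{i+1}=\tau_i+X_i$. The policies of \cite{zhu2022online} never send while the buffer is occupied, so they are causal policies of our system as well.

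Let $U(t)$ be the generation time of the newest packet delivered by time $t$, with $U(t)=0$ if there is none. The age is $\Delta(t)\coloneqq t-U(t)$. We seek the infimum $\bar\Delta^*$, over all causal policies, of
\begin{align}
\bar\Delta\coloneqq\limsup_{t\to\infty}\frac{E[H(t)]}{t},\qquad H(t)\coloneqq\int_0^t\Delta(s)\,\dd s.
\end{align}

The server state $Z(t)$ is $0$ if the server is idle. Otherwise it is $(n,e)$, where $n\in\{1,2\}$ counts the packets at the server and $e\in\mathcal E$ is the elapsed computing time. The state space is $\mathcal Z$, in which $0$ is an isolated point. We take $Z(t)$ right-continuous and put $Z_i\coloneqq Z(\tau_i)$. An arrival changes the state from $z$ to $z^\oplus$, and a completion changes it to $z^\ominus$, where
\begin{align*}
0^\oplus&=(1,0), & (n,e)^\oplus&=(2,e),\\
(1,e)^\ominus&=0, & (2,e)^\ominus&=(1,0).
\end{align*}
Since $\bar F$ is continuous, arrivals and completions almost surely do not coincide.

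We use $E_z$ for a \emph{draining} server, which starts in state $z$ and receives no packets. Its state is a strong Markov process, and it empties after at most two completions. Let $R(t)$ be the remaining time of the computation in progress, with $R(t)=0$ when the server is idle. A packet generated in state $z$ finds on arrival a remaining time with mean
\begin{align}
w(z)\coloneqq E_z[R(X)]\in[0,M]. \label{eq:w}
\end{align}

Let $G_i\coloneqq\tau_i-\tau_{i-1}$. Let $\tau_i+T_i$ be the first time at which packet $i$ \emph{or a later packet} is delivered. Then $U(s)$ is the sum of the $G_i$ with $\tau_i+T_i\le s$, so
\begin{align}
\Delta(s)=\sum_{i\ge1}\big[&(s-\tau_{i-1})\mathbf 1\{\tau_{i-1}\le s<\tau_i\}\nonumber\\
&+G_i\mathbf 1\{\tau_i\le s<\tau_i+T_i\}\big]. \label{eq:decomp}
\end{align}
The area under the $i$-th term is $Q_i\coloneqq G_i^2/2+G_iT_i$.

\emph{Remark 2:} The first computation that starts at or after the arrival of packet $i$ works on packet $i$ or a later one. Hence $T_i$ is the sum of $X_i$, the remaining time found on arrival, and one new computing time, whether or not packet $i$ is replaced. Under every causal policy, therefore,
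\begin{align}
E[T_i|\mathcal F_i]=E[X]+w(Z_i)+E[S],\quad E[T_i^2|\mathcal F_i]\le C. \label{eq:T}
\end{align}
Here and below, $C$ is a finite constant that may change between occurrences. It never depends on the time, the packet index or the state.

\section{Calculation of Minimum Average Age}
For a number $\theta\ge0$ and a bounded measurable function $K$ on $\mathcal Z$, define
\begin{align}
f(g,z)\coloneqq\tfrac12g^2+\big(w(z)-\theta\big)g+K(z),\qquad g\ge0. \label{eq:f}
\end{align}
This is the cost of generating a packet in state $z$ at time $g$ after the previous one, when $\theta+E[X]+E[S]$ is the target age and $K$ accounts for the effect on later packets. We first show that a one-step inequality for $f$ bounds the average age. We then minimize over one step, and finally choose $\theta$ and $K$ so that the bounds meet.

\subsection{Bounds on the Average Age}
The one-step inequality is
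\begin{align}
E[f(G_{i+1},Z_{i+1})\,|\,\mathcal F_i]\ge K(Z_i),\qquad i\ge1. \label{eq:step}
\end{align}
For a causal policy $\pi$, let $\pi^t$ be the causal policy that follows $\pi$ before time $t$ and generates whenever the channel is idle from time $t$ on.

\begin{lemma}\label{lem:verify}
Let $\delta\coloneqq\theta+E[X]+E[S]$.

(a) If \eqref{eq:step} holds under $\pi^t$ for every $t>0$, then $\liminf_{t\to\infty}E[H(t)]/t\ge\delta$ under $\pi$.

(b) Suppose that under $\pi$ equality holds in \eqref{eq:step}, $G_1$ is a constant, and $E[G_{i+1}^2|\mathcal F_i]\le C$. Then $\bar\Delta\le\delta$ under $\pi$.
\end{lemma}

\begin{IEEEproof}
Fix $t\ge1$. We work under $\pi^t$ in (a), which does not change $H(t)$, and under $\pi$ in (b). Let $\nu\coloneqq\min\{i:\tau_i\ge t\}$. Since $\tau_{i+1}\ge X_1+\dots+X_i$, the elementary renewal theorem gives $E[\nu]\le Ct$. The events $\{i\le\nu\}$ and $\{i<\nu\}$ belong to $\mathcal F_i$.

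Put $c_i\coloneqq f(G_i,Z_i)-K(Z_i)\ge-\theta^2/2$. By \eqref{eq:T}, $E[Q_i|\mathcal F_i]=c_i+\delta G_i$. Integrating \eqref{eq:decomp} over $[0,t]$ thus gives
\begin{align}
E[H(t)]+E[B]=\delta E[\tau_\nu]+E\Big[\sum_{i=1}^{\nu}c_i\Big], \label{eq:area}
\end{align}
where $B\ge0$ is the part of $Q_1+\dots+Q_\nu$ that lies after $t$:
\begin{align}
B=\frac{G_\nu^2-(t-\tau_{\nu-1})^2}{2}+\sum_{i=1}^{\nu}G_i\big(T_i-(t-\tau_i)^+\big)^+. \label{eq:B}
\end{align}
Multiplying \eqref{eq:step} by $\mathbf 1\{i<\nu\}$ and summing yields
\begin{align}
E\Big[\sum_{i=1}^{\nu}c_i\Big]\ge E[c_1+K(Z_1)-K(Z_\nu)], \label{eq:tele}
\end{align}
with equality in (b). Sums and expectations may be exchanged because the terms are bounded below and $E[\nu]<\infty$.

In (b), $\tau_\nu\le t+G_\nu$ and $E[G_\nu^2]\le E[\sum_{i\le\nu}G_i^2]\le Ct$. Hence \eqref{eq:area} and \eqref{eq:tele} give $E[H(t)]\le\delta t+C\sqrt t$.

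In (a), they give $E[H(t)]+E[B]\ge\delta t-C$, and it remains to bound $E[B]$. With $X_0\coloneqq0$, we have $G_\nu=\max\{t-\tau_{\nu-1},X_{\nu-1}\}$. The first term of \eqref{eq:B} is thus at most $X_{\nu-1}^2/2$. For every $L>0$,
\begin{align*}
E[X_{\nu-1}^2]&\le L^2+E\Big[\sum_{i<\nu}X_i^2\mathbf 1\{X_i>L\}\Big]\\
&\le L^2+Ct\,E[X^2\mathbf 1\{X>L\}],
\end{align*}
so $E[X_{\nu-1}^2]=o(t)$. By \eqref{eq:decomp}, we also have
\begin{align*}
G_{\max}\coloneqq\max_{i\le\nu}G_i\le\sqrt{2H(t)}+X_{\nu-1}.
\end{align*}
Now condition the $i$-th summand of \eqref{eq:B} on $\mathcal F_i$. If $\tau_i\le t-\sqrt t$, its conditional mean is at most $CG_i/\sqrt t$, because $(T_i-\sqrt t)^+\le T_i^2/\sqrt t$. These $G_i$ add up to at most $t$. For the other indices, the conditional mean is at most $CG_i$, and the $G_i$ add up to at most $\sqrt t+2G_{\max}$. By Jensen's inequality, $E[B]\le C\sqrt{E[H(t)]}+o(t)$. Therefore
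\begin{align*}
E[H(t)]+C\sqrt{E[H(t)]}\ge\delta t-o(t),
\end{align*}
which proves (a).
\end{IEEEproof}

\subsection{Optimal Waiting Time}
After a packet arrives, the source watches a draining server and decides when to generate again. Let $\mathcal C$ be the space of bounded continuous functions on $\mathcal Z$. For $K\in\mathcal C$, define
\begin{align}
V(g,z)&\coloneqq\inf_\sigma E_z[f(g+\sigma,Z(\sigma))], \label{eq:V}\\
u(g,z)&\coloneqq f(g,z)-V(g,z)\ge0,\\
\beta(z)&\coloneqq\inf\{g\ge0:u(g,z)=0\}\in[0,\infty]. \label{eq:beta}
\end{align}
The infimum in \eqref{eq:V} is over finite stopping times of the draining server. Only those with $E_z[\sigma^2]<\infty$ have finite cost. The function $u$ is the benefit of being allowed to wait. As $f$ is bounded below and $V\le f$, we have $|V(g,z)|\le C(1+g^2)$.

\begin{lemma}\label{lem:cont}
The function $w$ belongs to $\mathcal C$. So does $z\mapsto E_z[\varphi(X,Z(X))]$ for every continuous $\varphi$ with $|\varphi(x,z)|\le C(1+x^2)$.
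\end{lemma}

\begin{IEEEproof}
Boundedness is clear. For $z=(n,e)$, write $E_z[\,\cdot\,]=E[\,\cdot\,\mathbf 1\{S>e\}]/\bar F(e)$. Here the first completion occurs at $S-e$, and the second, if $n=2$, at $S-e+S'$, with $S'$ an independent copy of $S$. For fixed $e_0$, almost surely $S\ne e_0$ and neither $S-e_0$ nor $S-e_0+S'$ equals $X$. The integrands are then continuous in $e$ at $e_0$. They are bounded by $S+S'$ and $C(1+X^2)$, respectively, so dominated convergence applies.
\end{IEEEproof}

\begin{lemma}\label{lem:stop}
For $\theta\ge0$ and $K\in\mathcal C$, the function $V$ is continuous, $u(g,z)$ is nonincreasing in $g$, and $\beta(0)=\theta$. The infimum in \eqref{eq:V} is attained by
\begin{align}
\sigma^*=\min\{t\ge0:g+t\ge\beta(Z(t))\}. \label{eq:sigma}
\end{align}
Moreover, $E_z[\sigma^*]\le2M+\theta$ and $E_z[(\sigma^*)^2]\le C$.
\end{lemma}

\begin{IEEEproof}
We first show, by induction on the number of packets at the server, that $V$ is continuous and that it is optimal to stop at the first $t$ with $u(g+t,Z(t))=0$. This is the usual jump-by-jump method for piecewise deterministic processes \cite{gugerli1986optimal,davis1993markov}. For $z=0$ the state never changes and $w(0)=0$, so
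\begin{align}
V(g,0)=f(\max\{g,\theta\},0),\quad u(g,0)=\tfrac12\big((\theta-g)^+\big)^2. \label{eq:idle}
\end{align}
This gives the claim for $z=0$, and $\beta(0)=\theta$.

Let $z=(n,e)$. Nothing random is observed before the first completion. For each stopping time $\sigma$ there is therefore a constant $t\in[0,\infty]$ such that $\sigma=t$ on $\{R_e>t\}$ and $\sigma\ge R_e$ otherwise. By induction, the least cost for a given $t$ is
\begin{align}
J(t;g,z)={}&E\big[V(g+R_e,z^\ominus)\mathbf 1\{R_e\le t\}\big]\nonumber\\
&+p(t)f(g+t,z_t), \label{eq:J}
\end{align}
where $z_t\coloneqq(n,e+t)$ and $p(t)\coloneqq\bar F(e+t)/\bar F(e)$. The last term is read as zero if $p(t)=0$ or $t=\infty$. The first term equals
\begin{align*}
E[V(g+S-e,z^\ominus)\mathbf 1\{e<S\le e+t\}]/\bar F(e),
\end{align*}
which is continuous in $(t,g,e)$ by dominated convergence. So is the second, because $\bar F$ is continuous and $t^2\bar F(t)\to0$. As $[0,\infty]$ is compact, $V=\min_tJ$ is continuous and there is a smallest minimizer $t^*$.

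If $p(t)>0$, conditioning on $\{R_e>t\}$ in \eqref{eq:J} gives
\begin{align}
\min_{s\ge t}J(s;g,z)=J(t;g,z)-p(t)\,u(g+t,z_t). \label{eq:restart}
\end{align}
For $t<t^*$ we have $p(t)>0$, since $J$ is constant once $p$ vanishes. Then \eqref{eq:restart} shows that $u(g+t,z_t)>0$. If $p(t^*)>0$, it shows that $u(g+t^*,z_{t^*})=0$. Otherwise the completion almost surely occurs before $t^*$. This finishes the induction.

Next we prove the threshold form. The quantity $t+R(t)$ equals the next completion time while the server is busy, and equals $t$ once it is idle. It is thus nondecreasing in $t$, so $\sigma+R(\sigma+X)\ge R(X)$ on every path. The strong Markov property turns this into
\begin{align}
E_z[\sigma+w(Z(\sigma))]\ge w(z). \label{eq:key}
\end{align}
For $E_z[\sigma^2]<\infty$, the terms in $g^2$ cancel in the difference $f(g,z)-E_z[f(g+\sigma,Z(\sigma))]$. The difference is affine in $g$ with slope $w(z)-E_z[\sigma+w(Z(\sigma))]$, which is at most zero by \eqref{eq:key}. Its supremum over $\sigma$, namely $u(g,z)$, is therefore nonincreasing in $g$. As $u$ is continuous and nonnegative, $u(g,z)=0$ if and only if $g\ge\beta(z)$. This proves \eqref{eq:sigma}.

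Finally, $\sigma^*$ is at most $\theta$ plus the time for the server to empty. The moment bounds follow from (A1) and Remark~1.
\end{IEEEproof}

\subsection{Calculation of $\theta$ and $K$}
A packet generated in state $z$ arrives after time $X$ and leaves the server in state $Z(X)^\oplus$. The least possible value of the left side of \eqref{eq:step}, given $Z_i=z$, is therefore
\begin{align}
(\mathcal T_\theta K)(z)\coloneqq E_z\big[V(X,Z(X)^\oplus)\big]. \label{eq:op}
\end{align}
By Lemmas~\ref{lem:cont} and~\ref{lem:stop}, $\mathcal T_\theta$ maps $\mathcal C$ into itself. We find a fixed point by the span-contraction method of average-cost control \cite{hernandez1989adaptive}. Let $\spn(K)\coloneqq\sup K-\inf K$.

\begin{lemma}\label{lem:fix}
There is exactly one pair $\theta\ge0$, $K\in\mathcal C$ such that
\begin{align}
\mathcal T_\theta K=K,\qquad K(0)=0. \label{eq:fix}
\end{align}
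\end{lemma}

\begin{IEEEproof}
Fix $\theta$, and let $V$ and $V'$ correspond to $K$ and $K'$. By \eqref{eq:V}, $V-V'$ lies between $\inf(K-K')$ and $\sup(K-K')$. In particular, $\mathcal T_\theta$ is monotone and commutes with adding constants.

By (A2), from any state, a draining server is empty at any time $x\ge x_0$ with probability at least $\epsilon_0$. For every $z$, the law of $(X,Z(X)^\oplus)$ thus dominates the measure $\epsilon_0\Pr(X\in\dd x,X\ge x_0)$ placed on the state $(1,0)$. This common part has mass $\epsilon\coloneqq\epsilon_0\Pr(X\ge x_0)>0$ and contributes the same amount to \eqref{eq:op} for every $z$. Hence
\begin{align}
\spn(\mathcal T_\theta K-\mathcal T_\theta K')\le(1-\epsilon)\spn(K-K'). \label{eq:contract}
\end{align}
The space $\{K\in\mathcal C:K(0)=0\}$ is complete under the norm $\spn$. By Banach's theorem, the map $K\mapsto\mathcal T_\theta K-(\mathcal T_\theta K)(0)$ has a unique fixed point $K_\theta$ in it. Thus $\mathcal T_\theta K_\theta=K_\theta+\gamma(\theta)$ for a constant $\gamma(\theta)$, and we must show that $\gamma$ has exactly one zero.

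The iterates $\mathcal T_\theta^m0$ stay within $\sup|K_\theta|$ of $\mathcal T_\theta^mK_\theta=K_\theta+m\gamma(\theta)$. Hence $\gamma(\theta)=\lim_m\mathcal T_\theta^m0/m$. For $\theta<\theta'$ and any $K\in\mathcal C$, use the optimal stopping time of each problem in the other one. Lemma~\ref{lem:stop} gives
\begin{align*}
E[X]\le\frac{\mathcal T_\theta K-\mathcal T_{\theta'}K}{\theta'-\theta}\le E[X]+2M+\theta'.
\end{align*}
By iteration, the same bounds hold for $(\gamma(\theta)-\gamma(\theta'))/(\theta'-\theta)$. So $\gamma$ is continuous, strictly decreasing, and tends to $-\infty$. Finally, $\mathcal T_0K\ge E[X^2]/2+\inf K$ for all $K$, which gives $\gamma(0)\ge E[X^2]/2>0$.
\end{IEEEproof}

\emph{Remark 3:} The proof also shows how to find the pair. For each $\theta$, the normalized iteration converges geometrically by \eqref{eq:contract}, and the zero of $\gamma$ can be located by bisection.

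\subsection{Minimum Average Age-of-Information}
\begin{theorem}\label{thm:general}
Assume (A1) and (A2). Let $(\theta,K)$ solve \eqref{eq:fix}, and let $\beta$ be given by \eqref{eq:beta}. The minimum average age over all causal policies is
\begin{align}
\bar\Delta^*=\theta+E[X]+E[S]. \label{eq:opt}
\end{align}
It is attained by the policy with $\tau_1=\theta$ and
\begin{align}
\tau_{i+1}=\min\{t\ge\tau_i+X_i:\ t-\tau_i\ge\beta(Z(t))\}. \label{eq:policy}
\end{align}
The threshold for an idle server is $\beta(0)=\theta$.
\end{theorem}

\begin{IEEEproof}
Take any causal policy with finite generation times. Given the history up to the arrival of packet $i$, the wait $\tau_{i+1}-\tau_i-X_i$ is a stopping time of a draining server. By \eqref{eq:V} and \eqref{eq:op},
\begin{align*}
E[f(G_{i+1},Z_{i+1})|\mathcal F_i]\ge(\mathcal T_\theta K)(Z_i)=K(Z_i).
\end{align*}
This applies to $\pi^t$ for every causal $\pi$, so Lemma~\ref{lem:verify}(a) gives the lower bound. Under \eqref{eq:policy} the wait is $\sigma^*$. By Lemma~\ref{lem:stop}, equality then holds and $E[G_{i+1}^2|\mathcal F_i]\le C$. Lemma~\ref{lem:verify}(b) gives the matching upper bound.
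\end{IEEEproof}

\subsection{Exponential Computing Time}
Now let $S$ be exponential, and choose the time unit so that $\mu=1$. The transmission time is still arbitrary, with $E[X^2]<\infty$. The operator $\mathcal T_\theta$ preserves functions that do not depend on $e$, so the solution $K$ of \eqref{eq:fix} is such a function. We can thus use the number $n\in\{0,1,2\}$ of packets at the server as the state, and write it as a subscript. Let
\begin{align}
a_j\coloneqq E[X^j\mathrm e^{-X}],\qquad j=0,1,2.
\end{align}
A draining server is busy at time $x$ with probability $\mathrm e^{-x}$ if $n=1$, and $(1+x)\mathrm e^{-x}$ if $n=2$. Hence $w_1=a_0$ and $w_2=a_0+a_1<1$. We write $K_0=0$, $K_1=k_1$ and $K_2=k_1+k_2$.

\subsubsection{Thresholds}
Take any $\theta\ge0$ and any real $k_1,k_2$. By \eqref{eq:idle}, $u_0(g)=((\theta-g)^+)^2/2$. For $n=1,2$, \eqref{eq:J} becomes
\begin{align*}
J(t;g,n)=\int_0^t\mathrm e^{-s}V_{n-1}(g+s)\,\dd s+\mathrm e^{-t}f_n(g+t).
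\end{align*}
Its derivative in $t$ is $-\mathrm e^{-t}r_n(g+t)$, where $r_n\coloneqq f_n-f_n'-V_{n-1}$. Explicitly,
\begin{align}
r_n(g)=\theta-w_n+k_n-(1-a_{n-1})g+u_{n-1}(g). \label{eq:r}
\end{align}
Since $a_{n-1}<1$ and $u_{n-1}$ is nonincreasing, $r_n$ decreases strictly to $-\infty$. It is optimal to wait exactly while $r_n$ is positive, so
\begin{align}
\beta_n&=\min\{g\ge0:r_n(g)\le0\}<\infty, \label{eq:betan}\\
u_n(g)&=\int_g^\infty\mathrm e^{g-s}\,r_n(s)^+\,\dd s. \label{eq:un}
\end{align}
Thus $u_1$ and $u_2$ are obtained from $(\theta,k_1,k_2)$ by two elementary integrations.

\subsubsection{Equations for $\theta$, $k_1$ and $k_2$}
An arrival leaves two packets at the server if it finds the server busy, and one otherwise. So \eqref{eq:fix} is equivalent to $E[V_1(X)]=0$ together with
\begin{align*}
k_n=E\big[X^{n-1}\mathrm e^{-X}\big(V_2(X)-V_1(X)\big)\big],\qquad n=1,2.
\end{align*}
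Let $d\coloneqq u_1-u_2$, so that $V_2(g)-V_1(g)=a_1g+k_2+d(g)$. The three equations become
\begin{align}
(\theta-a_0)E[X]&=\tfrac12E[X^2]+k_1-E[u_1(X)], \label{eq:e0}\\
k_1&=a_1^2+a_0k_2+E[\mathrm e^{-X}d(X)], \label{eq:e1}\\
(1-a_1)k_2&=a_1a_2+E[X\mathrm e^{-X}d(X)]. \label{eq:e2}
\end{align}

\subsubsection{Zero-wait age}
Let $\kappa\coloneqq a_0/(1-a_1)\in(0,1)$. If the terms containing $u_1$ and $d$ are deleted from \eqref{eq:e0}--\eqref{eq:e2}, the unique solution is
\begin{align}
k_2^\circ&=\frac{a_1a_2}{1-a_1},\qquad k_1^\circ=a_1^2+\kappa a_1a_2,\nonumber\\
\theta^\circ&=a_0+\frac{E[X^2]/2+k_1^\circ}{E[X]}. \label{eq:circ}
\end{align}
Deleting these terms amounts to replacing $V$ by $f$ in \eqref{eq:op}. With the values \eqref{eq:circ}, \eqref{eq:step} is therefore an equality under zero-wait. Both parts of Lemma~\ref{lem:verify} apply, and the zero-wait age is
\begin{align}
\bar\Delta_{\mathrm{zw}}=1+E[X]+a_0+\frac{E[X^2]/2+a_1^2+\kappa a_1a_2}{E[X]}. \label{eq:zw}
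\end{align}
For exponential $X$ we have $a_j=j!\,\rho/(1+\rho)^{j+1}$, and \eqref{eq:zw} reads
\begin{align*}
1+\frac2\rho+\frac{\rho}{1+\rho}+\frac{\rho^3}{(1+\rho)^4}\left(1+\frac{2\rho}{1+\rho+\rho^2}\right).
\end{align*}
This equals \eqref{eq:source}, by the identity $(1+4\rho+5\rho^2+\rho^3)(1+\rho+\rho^2)=(1+\rho)^5+\rho^4$.

\subsubsection{Gain of the optimal policy}
Let $q(x)\coloneqq(1+\kappa x)\mathrm e^{-x}$, which lies in $(0,1)$ for $x>0$.

\begin{theorem}\label{thm:exp}
Let $S$ be exponential with mean one, and let $E[X^2]<\infty$. Equations \eqref{eq:e0}--\eqref{eq:e2} have exactly one solution with $\theta\ge0$. Let $\beta_0=\theta$, and let $\beta_1,\beta_2$ be given by \eqref{eq:betan}. It is optimal among all causal policies to generate as soon as the channel is idle and the time since the last generation is at least $\beta_n$, where $n$ is the current number of packets at the server. The minimum average age is $\bar\Delta^*=\theta+E[X]+1$, and
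\begin{align}
\bar\Delta^*=\bar\Delta_{\mathrm{zw}}-\frac{E\big[(1-q(X))u_1(X)+q(X)u_2(X)\big]}{E[X]}. \label{eq:gain}
\end{align}
\end{theorem}

\begin{IEEEproof}
Everything except \eqref{eq:gain} follows from Lemma~\ref{lem:fix}, Theorem~\ref{thm:general} and the calculation above. By \eqref{eq:e2}, $k_2-k_2^\circ=E[X\mathrm e^{-X}d(X)]/(1-a_1)$. Then \eqref{eq:e1} gives $k_1-k_1^\circ=E[q(X)d(X)]$, and \eqref{eq:e0} gives
\begin{align*}
(\theta^\circ-\theta)E[X]=E[u_1(X)]-E[q(X)d(X)].
\end{align*}
As $\bar\Delta_{\mathrm{zw}}-\bar\Delta^*=\theta^\circ-\theta$, this is \eqref{eq:gain}.
\end{IEEEproof}

The next result is the two-stage counterpart of the zero-wait test of \cite{sun2017update}. Let $\ell$ be the essential infimum of $X$.

\begin{corollary}\label{cor:zw}
In the setting of Theorem~\ref{thm:exp}, zero-wait is optimal if and only if
\begin{align}
\theta^\circ-a_0+k_1^\circ+\tfrac12\big((\theta^\circ-\ell)^+\big)^2&\le(1-a_0)\ell, \label{eq:c1}\\
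\theta^\circ-a_0-a_1+k_2^\circ&\le(1-a_1)\ell. \label{eq:c2}
\end{align}
It is never optimal if $\ell=0$. In particular, for exponential $X$, $\bar\Delta^*$ is strictly smaller than \eqref{eq:source} for every $\rho>0$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:gain}, zero-wait is optimal if and only if $u_1(X)=u_2(X)=0$ almost surely. By \eqref{eq:un}, this means $r_1(\ell)\le0$ and $r_2(\ell)\le0$. In that case \eqref{eq:e0}--\eqref{eq:e2} force $(\theta,k_1,k_2)=(\theta^\circ,k_1^\circ,k_2^\circ)$. As $u_1(\ell)=0$, the two inequalities are then \eqref{eq:c1} and \eqref{eq:c2}.

Conversely, assume \eqref{eq:c1} and \eqref{eq:c2}. The functions $u_1$ and $u_2$ built from \eqref{eq:circ} then vanish on $[\ell,\infty)$. Hence \eqref{eq:circ} is the unique solution of \eqref{eq:e0}--\eqref{eq:e2}, and the gain is zero.

Finally, $\theta^\circ>a_0$ and $k_1^\circ>0$, so \eqref{eq:c1} fails when $\ell=0$.
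\end{IEEEproof}

The other natural benchmark is the best long-wait policy. Let $Y\coloneqq X+S$. By \cite[Thm.~4]{sun2017update}, as applied in \cite[Lemma~1]{zhu2022online}, its inter-generation times are distributed as $\max\{b,Y\}$, where $b>0$ solves $E[\max\{b,Y\}^2]=2bE[\max\{b,Y\}]$. Its average age is $\bar\Delta_{\mathrm{lw}}=b+E[Y]$.

\begin{corollary}\label{cor:lw}
In the setting of Theorem~\ref{thm:exp}, $\bar\Delta^*<\bar\Delta_{\mathrm{lw}}$.
\end{corollary}

\begin{IEEEproof}
The equation for $b$ says that $b$ is the zero of $\phi(y)\coloneqq E[((Y-y)^+)^2]-y^2$, which is strictly decreasing for $y\ge0$. Since $r_1$ is eventually negative, $t=\infty$ does not minimize $J(t;g,1)$. Hence $V_1(g)<E[V_0(g+S)]$ for all $g$. By \eqref{eq:idle},
\begin{align*}
0=E[V_1(X)]<E[V_0(Y)]=\tfrac12\phi(\theta).
\end{align*}
Thus $\theta<b$, and the claim follows from \eqref{eq:opt}.
\end{IEEEproof}

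\section{Numerical Comparison}

\begin{table}[t]
\centering
\caption{Exponential transmission and computing times, $\mu=1$.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|cccc}
\hline
$\rho$ & $0.5$ & $1$ & $2$ & $4$\\
\hline
Zero-wait \cite{gong2019reducing} & 5.372 & 3.604 & 2.822 & 2.441\\
Best long-wait \cite{zhu2022online} & 5.239 & 3.447 & 2.619 & 2.243\\
Optimum $\bar\Delta^*$ & 5.056 & 3.345 & 2.580 & 2.230\\
\hline
$\beta_0=\theta$ & 2.056 & 1.345 & 1.080 & 0.980\\
$\beta_1$ & 2.79 & 2.23 & 2.28 & 2.62\\
$\beta_2$ & 2.21 & 1.24 & 0.73 & 0.44\\
\hline
$k_1$ & 0.137 & 0.270 & 0.346 & 0.343\\
$k_2$ & 0.122 & 0.153 & 0.119 & 0.067\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists rounded numerical solutions of \eqref{eq:e0}--\eqref{eq:e2} for the exponential model of \cite{gong2019reducing}. They serve as an illustration and are not used in the proofs. At these rates, the optimum is about $6\%$ to $9\%$ below \eqref{eq:source}. Its advantage over long-wait shrinks as the channel becomes faster, because less time can be saved by overlapping the stages.

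The thresholds are not monotone in the number of packets at the server. In every column $\beta_1$ is the largest, and in the last three $\beta_2$ is the smallest. Replacement explains this. When the buffer is empty and the server is busy, a new packet may commit the server to a computation on data that has aged in the buffer. When the buffer is full, that computation is already committed, and a new packet can refresh its input.

\section{Conclusion and Future Work}
We have minimized the average age over all causal generation policies for a channel followed by a non-preemptive edge server with one-packet replacement. With instantaneous feedback and under (A1) and (A2), it is optimal to compare the time since the last generation with a threshold set by the server state. For exponential computing time, three equations determine the thresholds and the minimum age, and \eqref{eq:gain} gives the exact gain over zero-wait. A source without server feedback cannot do better than $\bar\Delta^*$, but we have not determined its best policy. Our results also do not cover computing times with atoms or unbounded mean residual life, systems that violate (A2), or servers that may idle while a packet waits. These cases, and systems with several users, are left for future work.

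\end{document}
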